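# LOCK-IN OF HYBRID CONJUGATE GRADIENT METHODS TO THE FLETCHER-REEVES BRANCH UNDER EXACT LINE SEARCH

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The hybrid methods of Koontse-Kaelo, Touati-Ahmed-Storey and Gilbert-Nocedal switch between the Polak-Ribière-Polyak (PRP) and Fletcher-Reeves (FR) coefficients. We ask which one they end up using, for smooth strongly convex functions of $n\ge2$ variables, exact line search and no restarts. We show that they can *lock in*: after finitely many steps FR is always chosen, and convergence is linear but not superlinear. For each starting point this happens for an open dense set of functions in the $C^{2,\nu}$ topology, $0<\nu<1$. For $n\ge3$ the statement fails in the $C^3$ topology. For a fixed function of two variables with distinct Hessian eigenvalues and nonzero third derivative at the minimizer, the starting points that lock in have density one at the minimizer, although PRP itself is superlinear. In higher dimensions, under a generic condition on these derivatives, the lower density is one for the Gilbert-Nocedal method and at least one half for the other two.

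**KEYWORDS:** hybrid conjugate gradient, exact line search, rate of convergence, genericity.

**AMS Subject Classification:** 90C30, 65K05

## 1. INTRODUCTION

Conjugate gradient (CG) methods solve the problem

$$\min\{f(x):x\in\mathbb R^n\}\tag{1.1}$$

using only gradients and a few stored vectors. From a starting point $x_0$ they compute

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{1.2}$$

where $g_k=\nabla f(x_k)$. Throughout this paper the line search is exact:

$$f(x_k+\alpha_kd_k)=\min_{\alpha\ge0}f(x_k+\alpha d_k).\tag{1.3}$$

The best known coefficients are those of Fletcher-Reeves [4] and Polak-Ribière-Polyak [12, 13],

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad\beta_k^{PRP}=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2}.\tag{1.4}$$

With periodic restarts both methods converge $n$-step quadratically [1]. Without restarts, a wrong initial direction can make convergence merely linear even on a quadratic [2, 15]. Powell [16] showed on a quadratic in two variables that FR can preserve a poor direction from which PRP recovers. Worst-case bounds for both methods on strongly convex functions are given in [3].

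Hybrid methods cap the PRP coefficient by the FR coefficient, hoping to retain the speed of the first and the global convergence of the second [6]. Their convergence proofs apply whichever coefficient is selected, and so leave open which one actually is. In the experiments of [5] the hybrid performed between its two parents. We know of no published theorem that determines the eventual choice.

In this paper we show that the cap acts as a ratchet, which generically becomes permanently active. Section 2 presents the methods. Section 3 proves genericity and then treats a fixed function near its minimizer, where a parity obstruction forces lock-in in the plane. Section 4 gives examples, and Section 5 concludes.

## 2. THE HYBRID ALGORITHMS

The hybrid going back to Touati-Ahmed and Storey [17] (see also [7]) and that of Gilbert and Nocedal [5] are

$$\beta_k^{TS}=\max\{0,\min\{\beta_k^{PRP},\beta_k^{FR}\}\},\qquad\beta_k^{GN}=\max\{-\beta_k^{FR},\min\{\beta_k^{PRP},\beta_k^{FR}\}\}.$$

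Koontse and Kaelo [8] reflect negative values of the PRP coefficient:

$$\beta_k^*=\max\{\min\{-c\beta_k^{PRP},\beta_k^{FR}\},\min\{\beta_k^{FR},\beta_k^{PRP}\}\},\qquad 0\le c\le\tfrac13.$$

The case $c=0$ is $\beta_k^{TS}$. They also multiply $g_k$ in (1.2) by $1+\beta_k^*g_k^Td_{k-1}/\|g_k\|^2$, which equals one under (1.3).

Put $w_k=g_k^Tg_{k-1}/\|g_k\|^2$, so that $\beta_k^{PRP}=(1-w_k)\beta_k^{FR}$. Each hybrid has the form $\beta_k=r(w_k)\beta_k^{FR}$, where

$$r(w)=\begin{cases}1,&w\le0,\\1-w,&0<w\le1,\\ \min\{1,c(w-1)\},&w>1,\text{ for }\beta_k^*,\\ \max\{-1,1-w\},&w>1,\text{ for }\beta_k^{GN}.\end{cases}\tag{2.1}$$

In each case $r$ is Lipschitz and $|r(w)|\le\min\{1,|1-w|\}$.

**Algorithm 2.1.**

**Step 1.** Choose $x_0$ and one of the rules (2.1). Set $k=0$.

**Step 2.** If $g_k=0$, stop. Otherwise form $d_k$ by (1.2), with $\beta_k=r(w_k)\beta_k^{FR}$ if $k\ge1$.

**Step 3.** Compute $x_{k+1}$ by (1.2) and (1.3), increase $k$ by one and return to Step 2.

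We call the resulting sequence a *run*. Its choice of coefficient is governed by

$$J_k=\frac{g_{k+1}^Tg_k}{\alpha_k\|g_k\|^2},\qquad J_0=0.\tag{2.2}$$

**Definition 2.2.** A run *locks in* if it is infinite and $\limsup_kJ_k<0$. The set of starting points whose runs lock in is denoted by $\mathcal L(f)$.

Along such a run $w_k<0$, and hence $\beta_k=\beta_k^{FR}<\beta_k^{PRP}$, for all large $k$.

## 3. CONVERGENCE ANALYSIS

**Assumptions.** We take $n\ge2$ and $f\in\mathcal F$, the class of functions such that

(i) $f$ is infinitely differentiable on $\mathbb R^n$;

(ii) $\nabla^2f\succeq\mu I$ everywhere, for some $\mu>0$.

The $C^{2,\nu}$ and $C^3$ topologies on $\mathcal F$ are given by the corresponding norms of differences over $\mathbb R^n$. The minimizer is $x^*$, and the *level set of* $y$ is $\{f\le f(y)\}$. Let $L$ bound the Hessian on the level set of $x_0$, and put $\kappa=L/\mu$. Unless a rule is named, statements apply to every rule in (2.1).

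We use the notation

$$\delta_k=\|g_k\|,\quad q_k=\frac{g_k}{\delta_k},\quad p_k=\frac{d_k}{\delta_k},\quad\rho_k=\frac{\delta_k}{\delta_{k-1}},\quad r_k=r(w_k),\quad\zeta_k=r_k-1+w_k,$$

and $H_k=\int_0^1\nabla^2f(x_k+t\alpha_kd_k)\,dt$. The iteration becomes

$$p_k=-q_k+r_k\rho_kp_{k-1},\qquad g_{k+1}/\delta_k=q_k+\alpha_kH_kp_k,\tag{3.1}$$

$$q_k^Tp_k=-1,\qquad g_{k+1}^Tp_k=0,\qquad\alpha_k=1/(p_k^TH_kp_k).\tag{3.2}$$

The first lemma is the argument of Polak and Ribière [12]. It also holds for PRP, where $r(w)=1-w$.

**Lemma 3.1.** *We have $1\le\|p_k\|\le1+\kappa$, $\rho_k\le1+\kappa$ and $L^{-1}(1+\kappa)^{-2}\le\alpha_k\le\mu^{-1}$. There are $C$ and $\vartheta<1$, depending only on $\mu$ and $L$, such that $\delta_j\le C\vartheta^{j-k}\delta_k$ for $j\ge k$.*

*Proof.* By (3.2), $\|p_k\|\ge1$ and $\|\alpha_kH_kp_k\|\le\kappa/\|p_k\|$. Hence

$$|r_k|\rho_k\le|1-w_k|\rho_k=|q_k^T(\rho_kq_k-q_{k-1})|\le\kappa/\|p_{k-1}\|.$$

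The first three bounds now follow from (3.1) and (3.2). Also $f(x_k)-f(x_{k+1})\ge\frac\mu2\alpha_k^2\delta_k^2$, while $f(x_k)-f(x^*)$ is comparable to $\delta_k^2$. This gives the last bound. □

**Lemma 3.2.** *For $k\ge1$ with $g_k\ne0$,*

$$J_k=m(w_k)J_{k-1}+r_k\varepsilon_k,\qquad\varepsilon_k=\rho_kp_k^T(H_k-H_{k-1})p_{k-1},\tag{3.3}$$

*where $m(w)=r(w)(r(w)-1+w)/w$ and $m(0)=1$. In particular $J_k\le J_{k-1}+|\varepsilon_k|$, and*

$$J_k=\min\{J_{k-1},0\}+r_k\varepsilon_k\qquad\text{if }w_k\le1.\tag{3.4}$$

*Proof.* From (2.2), (3.1) and (3.2),

$$J_{k-1}=\frac{\rho_k^2w_k}{\alpha_{k-1}},\qquad\alpha_{k-1}p_k^TH_{k-1}p_{k-1}=p_k^T(\rho_kq_k-q_{k-1})=\rho_k\zeta_k.\tag{3.5}$$

Substituting $q_k=r_k\rho_kp_{k-1}-p_k$ in (2.2) gives

$$J_k=r_k\rho_k\frac{g_{k+1}^Tp_{k-1}}{\alpha_k\delta_k}=r_k\rho_kp_k^TH_kp_{k-1}.\tag{3.6}$$

These identities prove (3.3). By (2.1), $m=1$ on $(-\infty,0]$, $m=0$ on $(0,1]$, and $m\le1$ elsewhere. The remaining claims follow because $J_{k-1}$ has the sign of $w_k$. □

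Thus a PRP step erases a positive value of $J$, while an FR step retains a negative one. The second fact parallels the propagation of local orthogonality errors in the Lanczos process [11]. Up to sign, (3.4) is a Lindley recursion [9].

**Lemma 3.3.** *Let $0<\nu\le1$. There is a constant $C$, depending only on $\mu$, $L$, $\nu$ and the $\nu$-Hölder constant of the Hessian on the level set of $x_0$, such that the run locks in if and only if*

$$J_k<-C\delta_{k+1}^\nu\quad\text{for some }k.\tag{3.7}$$

*Lock-in is an open condition on $(f,x_0)$ in the $C^{2,\nu}$ topology, and it implies*

$$\liminf_{k\to\infty}\|g_{k+1}\|/\|g_k\|>0.\tag{3.8}$$

*Proof.* By Lemma 3.1, $\varepsilon_j=O(\rho_j\delta_{j-1}^\nu)=O(\delta_j^\nu)$. Summing and using Lemma 3.2, we get $J_j\le J_k+C\delta_{k+1}^\nu$ for $j\ge k$. Since $J_j<0$ implies $g_{j+1}\ne0$, (3.7) gives lock-in. The converse holds because $\delta_k\to0$.

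The constant $C$ can be chosen locally uniformly in $(f,x_0)$, and finitely many steps with nonzero gradients depend continuously on $(f,x_0)$. This proves openness. Finally, (2.2) gives $\rho_{k+1}\ge\alpha_k|J_k|$, which yields (3.8). □

The next two lemmas supply the perturbation that produces lock-in.

**Lemma 3.4.** *If $f$ is quadratic near $x^*$, every infinite run has $w_k<1$ for infinitely many $k$.*

*Proof.* Suppose that $w_k\ge1$ for all large $k$. Eventually $\varepsilon_k=0$ and $J_k>0$, so $m(w_k)>0$. This is possible only for $\beta_k^*$ with $0<r_k\le(w_k-1)/3$. Thus $\zeta_k\ge4r_k$ and

$$0<J_k\le\tfrac14\zeta_k^2J_{k-1}.$$

Let $A=\nabla^2f(x^*)$, $h_k=g_k^TA^{-1}g_k$ and $s_k=\alpha_k\delta_k^2=h_k-h_{k+1}$. The vectors $A^{-1}g_k$ and $p_{k-1}$ are $A$-orthogonal. Apply Bessel's inequality to $p_k$ in the $A$-inner product, use (3.5), and divide by $\delta_k^2$. This gives

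$$\frac1{s_k}\ge\frac1{h_k}+\frac{\zeta_k^2}{s_{k-1}},\qquad\text{that is,}\qquad\frac{h_{k+1}}{s_k}\ge\zeta_k^2\frac{h_k}{s_{k-1}}.$$

Hence the positive quantity $h_{k+1}/(s_kJ_k)$ grows at least fourfold at each step. But it equals $h_{k+1}/(w_{k+1}\delta_{k+1}^2)\le1/\mu$, a contradiction. □

**Lemma 3.5.** *Let $Q(x)=\frac12(x-x^*)^TA(x-x^*)$ with $A\succ0$. Suppose that $f=f(x^*)+Q+sQ^2$ on the level set of $x_{k-1}$, where $s>0$. If $g_k\ne0$ and $w_k<1$, the run locks in.*

*Proof.* For $j\ge k-1$ we have $g_j=\sigma_jA(x_j-x^*)$, where $\sigma_j=1+2sQ(x_j)\ge1$ is strictly decreasing. Thus $\alpha_jAd_j=g_{j+1}/\sigma_{j+1}-g_j/\sigma_j$. For $j\ge k$ it follows that

$$g_{j+1}^Tg_j=\beta_j\sigma_{j+1}\alpha_jd_j^TAd_{j-1},\qquad\alpha_{j-1}d_j^TAd_{j-1}=\delta_j^2\Big(\frac{r_j+w_j}{\sigma_{j-1}}-\frac1{\sigma_j}\Big).$$

Therefore

$$J_j=\frac{\sigma_{j+1}}{\sigma_{j-1}}\,\frac{r_j\rho_j^2}{\alpha_{j-1}}\Big(r_j+w_j-\frac{\sigma_{j-1}}{\sigma_j}\Big).$$

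Since $w_k<1$, we have $r_k>0$ and $r_k+w_k\le1$, so $J_k<0$. Whenever $J_{j-1}<0$, we have $r_j=1$ and $J_j\le(\sigma_{j+1}/\sigma_{j-1})J_{j-1}$. Hence $J_j/(\sigma_j\sigma_{j+1})$ is negative and nonincreasing for $j\ge k$. □

**Theorem 3.6.** *Let $0<\nu<1$, let $0<\eta<1$, and let $P$ be any Borel probability measure on $\mathbb R^n$. Then*

$$\{f\in\mathcal F:P(\mathcal L(f))>1-\eta\}$$

*is open and dense in the $C^{2,\nu}$ topology. In particular, for each $x_0$, the run from $x_0$ locks in for an open dense set of functions.*

*Proof.* Suppose that an open condition on $(f,x_0)$ holds, for a given $f$, on a set of starting points of measure greater than $a$. Passing to a compact subset shows that the same is true for all nearby functions. With Lemma 3.3 this proves openness. We use the same remark in proving density.

*Step 1.* Assume $x^*=0$. Using a cutoff at scale $R$, replace $f$ near $0$ by its second order Taylor polynomial. The change has $C^{2,\nu}$ norm $O(R^{1-\nu})$. We may therefore assume that $f$ is quadratic, with Hessian $A$, on a closed ball $B$ about $0$.

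Let $Z$ be the set of starting points whose run is finite and has a nonfinal iterate in $B$. Shrinking $B$, we arrange that $P(Z)<\eta/3$. Fix a smooth $\chi$ supported in $B$ and equal to one on a smaller open ball $B'$ about $0$.

Call a starting point *good* for a function if its run has an index $k\ge1$ such that $g_k\ne0$, $w_k<1$, and the level set of $x_{k-1}$ lies in $B'$. This is an open condition. By Lemma 3.4, every starting point with an infinite $f$-run is good for $f$. Apart from a set of measure less than $\eta/3$, these points remain good for all functions near $f$.

*Step 2.* To treat the finite runs, let

$$f_t=f+\chi\cdot\big(\tfrac12x^TEx+t\,y^Tx\big),\qquad\tilde A=A+E,$$

where $E$ is small and symmetric, $y\in\mathbb R^n$, and $t>0$ is small. Take a starting point outside $Z$ whose $f$-run ends at $x_N=0$. Its iterates $x_0,\dots,x_{N-1}$ and its direction $d=d_{N-1}$ are the same for $f_t$. For small $t$ the new gradient $g_N$ is $t\hat g$, where

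$$\hat g=y-\frac{y^Td}{d^T\tilde Ad}\tilde Ad\qquad(\hat g=y\text{ if }N=0).$$

For fixed $d$, linear dependence of $\hat g$ and $\tilde A\hat g$ is an algebraic condition on $(E,y)$. It is nontrivial, since it fails when $y\perp d$ is nonzero and not an eigenvector of $\tilde A$. By Fubini's theorem we can fix $(E,y)$, with $E$ arbitrarily small, so that these vectors are independent for $P$-almost all the starting points under consideration.

For such a point, $p_N\to-\hat g/\|\hat g\|$ as $t\downarrow0$, by (3.1). After scaling, step $N$ tends to a steepest descent step for $\tilde A$ that misses the minimizer. Hence $\rho_{N+1}$ has a positive limit and $w_{N+1}\to0$, so the point is good for all small $t$. Consequently, for small $t$, the good points of $f_t$ have measure greater than $1-\eta$.

*Step 3.* For small $s>0$, the same holds for $f_t+s\chi\cdot(f_t-\min f_t)^2$. Every good point of this function locks in, by Lemma 3.5. □

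We now fix $f$ and consider starting points near the minimizer. Assume $x^*=0$ and $f(0)=0$. Let $T=D^3f(0)$, and suppose that $A=\nabla^2f(0)$ has distinct eigenvalues $\lambda_i$. We use its orthonormal eigenvectors $e_i$ as coordinate axes.

If no coordinate of $v$ vanishes, linear CG for $\frac12x^TAx$ started at $v$ stops after exactly $n$ steps. Mark its quantities with bars, and for $1\le i,l\le n-1$ define

$$a_i(v)=\frac{T[\bar d_{i-1},\bar d_i,\bar x_{i+1}-\bar x_{i-1}]}{2\|\bar g_{i-1}\|^2},\qquad S_l=\sum_{i=l}^{n-1}a_i,\qquad M=\min_lS_l.$$

The functions $S_l$ are rational, odd and homogeneous of degree one.

**Lemma 3.7.** *Let $v$ be a unit vector with no zero coordinate. Consider a family of runs whose starting points tend to $0$, and a fixed index $k$ such that*

$$t:=\|x_k\|\to0,\qquad x_k/t\to v,\qquad p_k+q_k\to0,\qquad J_k\ge0.\tag{3.9}$$

*(a) We have $x_{k+i}/t\to\bar x_i$ for $i\le n$, $p_{k+i}\to\bar p_i$ for $i<n$, and $J_{k+n-1}/t\to M(v)$. If $M(v)<0$, all runs sufficiently far along the family lock in.*

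*(b) For $\beta_k^{GN}$, if $M(v)\ne0$, then $tv\in\mathcal L(f)$ for all small $t>0$.*

*Proof.* (a) The scaled gradient $t^{-1}\nabla f(t\xi)$ extends smoothly to $t=0$, with value $A\xi$. Also $r(0)=1$. Continuity of the steps gives the first two limits, and $w_{k+i}\to0$ for $1\le i<n$. Taylor expansion of $H_{k+i}-H_{k+i-1}$ gives $\varepsilon_{k+i}/t\to a_i(v)$. By (3.4),

$$J_{k+i}/t=\min\{J_{k+i-1}/t,0\}+a_i(v)+o(1).$$

Since $J_k\ge0$, induction gives $J_{k+n-1}/t\to M(v)$. As $\bar x_n=0$, we have $\delta_{k+n}=o(t)$. So (3.7) holds with $\nu=1$ when $M(v)<0$.

(b) Conditions (3.9) hold with $k=0$, so we may assume $M(v)>0$. By the implicit function theorem and the Lipschitz continuity of $r$, the scaled iterates $x_i/t$, $i\le n$, are Lipschitz in $t$ near $0$. Thus $\rho_n=O(t)$, and (3.5) gives $w_n\to+\infty$. For $\beta_k^{GN}$ this means $m(w_n)\to-1$. Since $\varepsilon_n$ and $\delta_{n+1}$ are $o(t)$, we obtain $J_n/t\to-M(v)$, and (3.7) applies. □

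The *lower density* of $\mathcal L(f)$ at $x^*$ is the lower limit of the fraction of volume it occupies in small balls about $x^*$. By polar coordinates and Fatou's lemma, it is at least the fraction of unit vectors $v$ such that $tv\in\mathcal L(f)$ for all small $t>0$.

**Theorem 3.8.** *Let $n=2$. Suppose that $\nabla^2f(x^*)$ has distinct eigenvalues and $D^3f(x^*)\ne0$. Then, for all but countably many unit vectors $v$, the run from $x^*+tv$ locks in for every sufficiently small $t>0$. In particular, $\mathcal L(f)$ has density one at $x^*$.*

*Proof.* Let $\lambda_1<\lambda_2$ and $v=(v_1,v_2)$. Here $\bar x_2=0$, $\bar d_0=-Av$, and $\bar d_1$ is a positive multiple of $-\bar x_1$, where

$$\bar x_1=\frac{(\lambda_2-\lambda_1)v_1v_2}{v^TA^3v}\,(\lambda_2^2v_2,-\lambda_1^2v_1).$$

Thus $M(v)=a_1(v)$ has the sign of $-v_1v_2\Gamma(v)$, with

$$\Gamma(v)=T[v,Av,(\lambda_2^2v_2,-\lambda_1^2v_1)].$$

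The coefficients of $v_1^3$ and $v_2^3$ in $\Gamma$ are $-\lambda_1^3T_{112}$ and $\lambda_2^3T_{122}$. If both vanish, then $\Gamma=\lambda_1\lambda_2v_1v_2(\lambda_2T_{111}v_1-\lambda_1T_{222}v_2)$. So $\Gamma$ is a nonzero cubic form. Excluding countably many directions, we may assume that $v_1v_2\ne0$ and $M(A^jv)\ne0$ for all $j\ge0$. Lemma 3.7(b) now settles the rule $\beta_k^{GN}$.

For $\beta_k^*$ we prove the following claim: *if (3.9) holds at index $k$ with a limit $v$ such that $M(v)>0$, then it holds at index $k+2$ with limit $-Av/\|Av\|$.*

By Lemma 3.7(a), $J_{k+1}>0$. Hence $g_{k+2}\ne0$ and $q_{k+2}^Tq_{k+1}>0$. Moreover $q_{k+2}\perp p_{k+1}$, and the limit $\bar p_1$ of $p_{k+1}$ is orthogonal to $A\bar g_0=A^2v$. So the only possible limit points of $q_{k+2}$ are $\pm A^2v/\|A^2v\|$. Since

$$\bar g_1^TA\bar g_0=-\|\bar g_1\|^2/\bar\alpha_0<0,$$

the sign is minus, and $q_{k+2}^Tq_{k+1}$ has a positive limit. It follows that $x_{k+2}/\|x_{k+2}\|\to-Av/\|Av\|$.

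As $\rho_{k+2}\to0$, we also get $p_{k+2}+q_{k+2}\to0$ and $w_{k+2}\to+\infty$. If $c=0$, then eventually $r_{k+2}=0$ and $J_{k+2}=0$. If $c>0$, then eventually $r_{k+2}=1$ and $J_{k+2}=J_{k+1}+o(t)>0$. This proves the claim.

The vectors $A^jv$ turn monotonically within one quadrant, so $M(A^jv)$ eventually has constant sign. Since $M$ is odd, $M((-A)^jv)$ eventually alternates in sign. Let $j$ be the first index at which it is negative. Applying the claim $j$ times, and then Lemma 3.7(a), proves lock-in. □

By (3.8), these runs are not superlinear. In contrast, for $n=2$ every PRP run satisfies

$$\|g_{k+1}\|\le C\|g_k\|\,\|g_{k-1}\|.\tag{3.10}$$

Indeed, (3.5) holds for PRP with $\zeta_k=0$, so

$$\rho_{k+1}q_{k+1}^Tp_{k-1}/\alpha_k=p_{k-1}^TH_kp_k=O(\delta_{k-1}).$$

In the plane, (3.2) gives $|q_{k+1}^Tp_{k-1}|=\|p_{k-1}\|/\|p_k\|$, and (3.10) follows. This superlinear convergence is classical, since in two variables PRP has the same iterates as the variable metric method of [14].

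So, to reach $\|g_k\|\le\epsilon$ from a fixed point of $\mathcal L(f)$ in the plane, the hybrid needs $\Theta(\log(1/\epsilon))$ iterations, whereas PRP needs $O(\log\log(1/\epsilon))$.

**Theorem 3.9.** *Let $n\ge2$. Suppose that $\nabla^2f(x^*)$ has distinct eigenvalues, and that its eigenvectors can be numbered so that $D^3f(x^*)[e_i,e_i,e_{i+1}]\ne0$ for $1\le i<n$. Then the lower density of $\mathcal L(f)$ at $x^*$ is one for $\beta_k^{GN}$, and at least one half for $\beta_k^*$.*

*Proof.* We first show that no $S_l$ vanishes identically. Take $v=(1,s,\dots,s^{n-1})$ and let $s\downarrow0$. The line through $\prod_{l<j}(A-\lambda_lI)\bar g_0$ tends to the axis of $e_j$. Hence the Krylov space $\operatorname{span}\{\bar g_0,\dots,\bar g_{i-1}\}$ tends to $\operatorname{span}\{e_1,\dots,e_i\}$. By orthogonality of the gradients, $\bar q_i\to e_{i+1}$ up to sign.

The bounded vector $\bar p_{i-1}$ lies in that Krylov space, so

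$$\bar\rho_i=\bar\alpha_{i-1}\bar q_i^TA\bar p_{i-1}\to0.$$

Thus $\bar p_i+\bar q_i\to0$, $\bar\alpha_{i-1}\to1/\lambda_i$, and $\bar x_{i+1}-\bar x_{i-1}=\bar\delta_{i-1}(\bar\alpha_{i-1}\bar p_{i-1}+o(1))$. It follows that

$$\frac{|a_i(v)|}{\bar\delta_i}\to\frac{|T[e_i,e_i,e_{i+1}]|}{2\lambda_i}>0.$$

Since $\bar\delta_{i+1}=o(\bar\delta_i)$, the first term of $S_l$ dominates, and $S_l(v)\ne0$ for small $s$.

The $S_l$ are rational and odd. Therefore, for almost every $v$, we have $M(v)\ne0$, and at least one of $M(v)$ and $M(-v)$ is negative. Lemma 3.7 completes the proof. □

## 4. EXAMPLES

Theorems 3.8 and 3.9 are local. Near a local minimizer with positive definite Hessian, a smooth function agrees with a member of $\mathcal F$. The theorems therefore apply there if the line search takes the first local minimizer on each ray. Table 1 verifies the hypotheses of Theorem 3.8 for four of the test problems in [8].

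| Problem | $x^*$ | $(f_{11},f_{12},f_{22})$ | A third derivative |
|---|---|---|---|
| Rosenbrock | $(1,1)$ | $(802,-400,200)$ | $f_{112}=-400$ |
| Freudenstein-Roth | $(5,4)$ | $(4,64,3728)$ | $f_{122}=24$ |
| Beale | $(3,\frac12)$ | $(\frac{101}{32},-\frac{183}{16},\frac{369}{8})$ | $f_{112}=-\frac{61}{8}$ |
| Himmelblau | $(3,2)$ | $(74,20,34)$ | $f_{112}=4$ |

TABLE 1. Partial derivatives at the minimizer

Our last example shows that the topology in Theorem 3.6 cannot be strengthened to $C^3$ when $n\ge3$.

**Theorem 4.1.** *For $n\ge3$ there is a nonempty set of pairs $(f,x_0)\in\mathcal F\times\mathbb R^n$, open in the $C^3$ topology, whose runs are infinite and satisfy $0<\beta_k=\beta_k^{PRP}<\beta_k^{FR}$ for all $k\ge2$.*

*Proof.* Let $A\succ0$ have a simple smallest eigenvalue $\lambda_1$, and let superscripts denote coordinates in an orthonormal eigenbasis. Define

$$K(x,u)=\sum_{j\ge2}\frac{\lambda_1\lambda_j}{\lambda_j-\lambda_1}(x^1u^j-x^ju^1)^2+(x^TAx)(u^1)^2+x^1u^1.$$

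This is a modification of the classical integrals of the billiard in an ellipsoid [10]. It depends continuously on $A$. We have $K(tx,u)=K(x,tu)$ and $x^1u^1\le K(x,u)$, and expansion gives

$$K(x+\alpha u,u)-K(x,u)=\alpha(u^1)^2\big(1+u^TAx+u^TA(x+\alpha u)\big),\tag{4.1}$$

$$K(x,u-Ax)-K(x,u)=\lambda_1(x^1)^2\big(\|Ax\|^2-1-2u^TAx\big).\tag{4.2}$$

For a run, take $A=\nabla^2f(x^*)$, $z_k=(x_k-x^*)/\delta_k$ and $K_k=K(z_k,p_k)$. Note that $\|z_k\|\le1/\mu$.

*Construction.* Start with $A=\operatorname{diag}(1,2,\dots,2)$, and put

$$y=(-1,\tfrac12,0,\dots,0),\qquad b=(1,1,\sigma,0,\dots,0),\qquad x_0=y-2b.$$

The vector $-b/(\tau\|b\|^2)$ equals $Ax_0$ at $(\sigma,\tau)=(0,\frac16)$. For nearby $(\sigma,\tau)$, it is therefore the gradient at $x_0$ of a small perturbation of $\frac12x^TAx$. We take the perturbation smooth and compactly supported in $\|x\|>2$.

Since $b^TAy=0$, the run has $x_1=y$, $\delta_1^2=2$ and $d_1/\delta_1^2=\tau b-\frac12Ay$. From (3.6) and the definition of $K$,

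$$J_1=\tau\big((6+4\sigma^2)\tau-1\big),\qquad K_1=J_1-2\sigma^2\tau^2.$$

Fix a small $\sigma>0$, and set $\tau_0=1/(6+4\sigma^2)$ and $\eta=\sigma^2\tau_0^2/2$. Given a small $\omega>0$, choose $\tau$ slightly above $\tau_0$ so that

$$0<J_1<\omega,\qquad K_1<-3\eta,\qquad p_1^1>0.\tag{4.3}$$

Next add $s(x^1)^3/6$, cut off outside $\|x\|\le2$, with $0<s<\omega$ so small that (4.3) persists.

Let $(f,x_0)$ be any pair sufficiently $C^3$-close to the one just built. From now on $x^*$, $A$ and the coordinates are those of $f$. Then (4.3) holds, and on the level set of $x_1$,

$$\|D^3f-s\,e_1\otimes e_1\otimes e_1\|\le\omega s.\tag{4.4}$$

The constants below are independent of $\omega$, $s$ and $k$. By (4.4), $Az_k=q_k+O(\omega\delta_k)$ for $k\ge1$. Also $|\varepsilon_k|\le C_0\omega\delta_k$ for $k\ge2$, where we take $C_0\ge1$.

*Induction.* We claim that, if $\omega$ is small enough, then for all $k\ge1$,

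$$0<J_k\le C_0\omega\delta_k,\qquad K_k<-2\eta,\qquad p_k^1>0.\tag{4.5}$$

This holds for $k=1$. Assume it up to $k$. Then $g_{k+1}\ne0$ and $z_k+\alpha_kp_k=\rho_{k+1}z_{k+1}$. By (4.1) and (3.2),

$$\rho_{k+1}z_{k+1}^1p_k^1\le K(z_{k+1},\rho_{k+1}p_k)=K_k+O(\omega\delta_k)<-\eta.$$

Hence $z_{k+1}^1<0$ and $\rho_{k+1}\ge\eta\mu/(1+\kappa)$. By (3.5), $w_{k+1}$ is positive and $O(\omega\delta_k)$, so it lies in $(0,1)$. Therefore

$$p_{k+1}=\rho_{k+1}p_k-Az_{k+1}+O(\omega\delta_k),$$

and (4.2) gives $K_{k+1}=K_k+O(\omega\delta_k)$. Summing over the steps so far and using Lemma 3.1, we get $K_{k+1}\le K_1+O(\omega)<-2\eta$.

It follows that $z_{k+1}^1p_{k+1}^1<-2\eta$, and so $p_{k+1}^1\ge2\eta\mu$. Likewise $p_k^1\ge2\eta\mu$. Now $\varepsilon_{k+1}$ is an integral, with positive weights, of the values $D^3f[p_k,p_{k+1},p_j]$ along the segments $[x_j,x_{j+1}]$, $j=k,k+1$. By (4.4), each value is at least

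$$s\big((2\eta\mu)^3-\omega(1+\kappa)^3\big)>0.$$

Finally, (3.4) gives $J_{k+1}=r_{k+1}\varepsilon_{k+1}\in(0,C_0\omega\delta_{k+1}]$. This proves (4.5), and with it $0<w_k<1$ for all $k\ge2$. □

## 5. CONCLUSION

We have studied which coefficient three PRP-FR hybrids eventually use on smooth strongly convex functions, with exact line search and no restarts. Lock-in to FR is generic in the $C^{2,\nu}$ topology for $0<\nu<1$, but not in the $C^3$ topology when $n\ge3$. In the plane, distinct Hessian eigenvalues and a nonzero third derivative at the minimizer force lock-in from a set of starting points of density one. From these points the cap removes the superlinear convergence of PRP.

For $n\ge3$ we have not determined whether the bound one half for $\beta_k^*$ in Theorem 3.9 can be raised to one. The corresponding question for inexact line searches is also left open.
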